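# Homotopy Method with Moving Weights for Nonconvex Multiobjective Programming under a Hidden Convexity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$ possibly nonconvex objectives with $M$-Lipschitz gradients on a compact convex set, assuming only that one *unknown* weighted sum is convex. By moving the weights, an $\varepsilon$-KKT point is found with a number of evaluations, projections and arithmetic operations polynomial in the dimension, $p$ and $\log(1/\varepsilon)$. Suppose the unknown sum has curvature between $\mu>0$ and $L$. Then, for $C^2$ data, a combined homotopy reaches a locally efficient point after $O(p\log(4M/\mu))$ changes of weight. Moreover, $O(p\log(4M/\mu)\sqrt{L/\mu}\,\log(1/\varepsilon))$ evaluations give an $\varepsilon$-KKT point. We prove that this order is optimal among randomized methods in high dimension, when $L/\mu\ge144$, $M/\mu$ is large and at least $p^2$, and $\varepsilon$ is small. In that range, weights chosen in advance require either a list of exponential size in $p$ or order $\varepsilon^{-2}$ evaluations.

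## 1. Introduction

Throughout, $\leqq$ and $<$ between vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. Our subject is the problem

$$
\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\leqq0,\quad h(x)=0, \tag{1.1}
$$

with $f:R^n\to R^p$, $p\ge2$, $g:R^n\to R^m$ and $h:R^n\to R^s$. Write $\Omega$ for the feasible set, and put

$$
\Omega_0=\{x\in\Omega: g(x)<0\},\qquad \Lambda^+=\Big\{\lambda\in R^p_+:\sum_i\lambda_i=1\Big\},\qquad f_\lambda=\lambda^Tf .
$$

Combined homotopy methods for MOP were developed by Lin, Zhu and Sheng [2] and by Song and Yao [3]; see [4] for recent work. Zhao, Zhang, Yang and Liu [1] observed that the weight $\lambda$ is constant along the path of [3], so that only a single-objective problem is being solved. To release the weight, they closed their homotopy with the equations

$$
(1-t)\Big(1-\sum_j\lambda_j\Big)=t\Big(\lambda_i^{5/2}-\big(\lambda_i^{(0)}\big)^{5/2}\Big),\qquad i=1,\dots,p. \tag{1.2}
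$$

These equations also fix it. For $t\in(0,1]$, all differences on the right equal one number $c$. If $c>0$, then $\sum_j\lambda_j>1$ and the left side is nonpositive, a contradiction. The case $c<0$ is symmetric. Hence $\lambda\equiv\lambda^{(0)}$.

The question behind [1] therefore remains: how should the weights move, and what does their motion gain? We measure a method against the best weight, which it is not told. Suppose that $\Omega$ is convex with diameter at most $D$, that all $\nabla f_i$ are $M$-Lipschitz, and that some $f_{\lambda^*}$ has curvature in $[\mu,L]$ with $\mu>0$. Our main result (Theorems 3.4 and 3.8) is that the optimal number of evaluations for an $\varepsilon$-KKT point has order

$$
p\log\frac M\mu\;\cdot\;\sqrt{\frac L\mu}\,\log\frac{\mu D}{\varepsilon}. \tag{1.3}
$$

The bounds match when $n$ is large, $L/\mu\ge144$, $M/\mu$ is at least $p^2$ and an absolute constant, and $\mu D/\varepsilon\ge(M/\mu)^{16}$. The second factor of (1.3) is the classical cost when $\lambda^*$ is known [14, 19]. The first is thus the exact price of not knowing it. By contrast, a list of at most $(M/(8000p\mu))^{p-1}$ weights chosen in advance requires order $\varepsilon^{-2}$ evaluations (Theorem 3.9).

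The mechanism is that a loss of curvature, which must precede any turning point of the homotopy path, gives a cutting plane in $\Lambda^+$. For $C^2$ data this yields a homotopy that converges from every interior point (Theorem 3.1). If $f_{\lambda^*}$ is merely convex, it yields a polynomial algorithm (Theorem 3.3). When only evaluations are counted, the principle holds on any feasible set and for any convex class of objectives (Theorem 3.2). As in [1], the target is a KKT point; global efficiency is not claimed.

Weights also move in multiobjective steepest descent [5]. Its complexity is $O(\varepsilon^{-2})$ for nonconvex objectives, and the faster rates of [6, 7] assume that all objectives are convex. Example 4.2 shows that no common descent method improves on $\varepsilon^{-2}$ in our class. The methods of [8, 9] move the weights to cover the Pareto front, which is a different aim.

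Several tools are borrowed. Extracting a witness of nonconvexity from the failure of a convex method is due to Carmon et al. [10] and, for cutting planes, to Hinder [11]. Kunstner et al. [12] use cuts in a parameter space to compete with the best preconditioner. Halving arguments and mistake trees come from learning theory [13]. Our lower bounds are built from the chains of [14, 16] and flat zones as in [15]. To our knowledge, the complexity of MOP with an unknown convex weighted sum has not been determined before.

Section 2 collects definitions and assumptions. Section 3 proves the upper and lower bounds. Section 4 states the algorithm and gives two examples.

## 2. Some Definitions and Properties

*Definition 2.1.* For $x\in\Omega$, let $\mathcal N(x)=\{\nabla g(x)u+\nabla h(x)z: u\geqq0,\ u^Tg(x)=0\}$. We call $(x,\lambda)\in\Omega\times\Lambda^+$ an *$\varepsilon$-KKT pair*, and $x$ an *$\varepsilon$-KKT point*, if $\operatorname{dist}(-\nabla f_\lambda(x),\mathcal N(x))\le\varepsilon$.

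*Definition 2.2.* An *evaluation* at $x\in\Omega$ returns $f(x)$ and $\nabla f(x)$. A *method* knows the constraints and the constants in the assumptions, and learns about $f$ only through evaluations. In all lower bounds the method may be randomized and must succeed with probability at least $2/3$. There an evaluation may even return the germ of $f$ at $x$, hence all existing derivatives.

Volumes and interiors in $\Lambda^+$ are taken in its affine hull, with $\operatorname{vol}\Lambda^+=1$.

**Lemma 2.3** (Grünbaum's theorem; see [17]). *Each side of a hyperplane through the centroid of a convex body holds at most the fraction $1-1/e$ of its volume. Consequently, let $\Lambda^+=V_0\supset\dots\supset V_k$ be convex sets such that the centroid of $V_j$ is never interior to $V_{j+1}$. If $\operatorname{vol}V_k\ge v>0$, then $k\le3\log(1/v)$.*

**Lemma 2.4** (ellipsoid step; see [18]). *Half of an ellipsoid in $R^k$, cut through its center, lies in an ellipsoid of at most $e^{-1/(2k+2)}$ times the original volume. The latter is computed with $O(k^2)$ arithmetic operations and square roots.*

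Define $b(x',x)=f(x')-f(x)-\nabla f(x)^T(x'-x)\in R^p$. We use three assumptions, in which $0<\mu\le L\le M$:

- $(B_1)$ The $g_i$ are convex and $C^2$, $h$ is affine with independent gradients, $\Omega_0\neq\emptyset$, and $\operatorname{diam}\Omega\le D$.
- $(B_2)$ Each $\nabla f_i$ is $M$-Lipschitz on $\Omega$.
- $(B_3)$ (Hidden convexity condition.) For some $\lambda^*\in\Lambda^+$ and all $x,x'\in\Omega$,
$$\tfrac\mu2\|x'-x\|^2\le\lambda^{*T}b(x',x)\le\tfrac L2\|x'-x\|^2 .$$

*Remark 2.5.* No single objective need be convex. For instance, the nonconvex terms may be transfers between the objectives that cancel at unknown exchange rates $\lambda^*$.

Under $(B_1)$, $\mathcal N(x)$ is the normal cone of $\Omega$, so every $\varepsilon$-KKT pair satisfies

$$
\nabla f_\lambda(x)^T(x-x')\le\varepsilon\|x-x'\|\qquad(x'\in\Omega). \tag{2.1}
$$

Let $P$ be the projection onto $\Omega$. For $0<\theta<1$, put $\Lambda_\theta=(1-\theta)\lambda^*+\theta\Lambda^+$. This set has volume $\theta^{p-1}$.

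**Lemma 2.6.** *Assume $(B_1)$–$(B_3)$ and let $\theta=\mu/(4M)$. For all $\lambda\in\Lambda_\theta$ and $x,x'\in\Omega$,*

$$
\tfrac\mu4\|x'-x\|^2\le\lambda^Tb(x',x)\le L\|x'-x\|^2. \tag{2.2}
$$

*Proof.* By $(B_2)$, $|b_i|\le\frac M2\|x'-x\|^2$. Hence $|(\lambda-\lambda^*)^Tb|\le\theta M\|x'-x\|^2$. $\square$

**Lemma 2.7.** *Assume $(B_1)$ and $(B_2)$. For $\lambda\in\Lambda^+$ and $x\in\Omega$, put $x^+=P(x-\nabla f_\lambda(x)/M)$. Then $(x^+,\lambda)$ is a $2M\|x^+-x\|$-KKT pair, and*

$$
f_\lambda(x^+)\le f_\lambda(x)-\tfrac M2\|x^+-x\|^2,\qquad f_\lambda(x^+)\le\min_\Omega f_\lambda+MD^2 .
$$

*Proof.* The first claim follows from $M(x-x^+)-\nabla f_\lambda(x)\in\mathcal N(x^+)$. The point $x^+$ minimizes over $\Omega$ the $M$-strongly convex function

$$x'\mapsto f_\lambda(x)+\nabla f_\lambda(x)^T(x'-x)+\tfrac M2\|x'-x\|^2 .$$

This function lies between $f_\lambda(x')$ and $f_\lambda(x')+M\|x'-x\|^2$, which gives both inequalities. $\square$

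## 3. Main Results

Fix $x^{(0)}\in\Omega_0$ and $u^{(0)}>0$, and write $U=\operatorname{diag}(u)$. We keep the first three blocks of the homotopy of [3]:

$$
H(x,\lambda,u,z,t)=\begin{bmatrix}(1-t)\big(\nabla f(x)\lambda+\nabla g(x)u\big)+\nabla h(x)z+t(x-x^{(0)})\\ h(x)\\ Ug(x)-tU^{(0)}g(x^{(0)})\end{bmatrix}=0. \tag{3.1}
$$

At $t=1$, the point $(x^{(0)},\lambda,u^{(0)},0)$ is a solution for every $\lambda$. Let $E=\ker\nabla h^T$, and let $e_\lambda(x)$ be the least eigenvalue of $\nabla^2f_\lambda(x)$ restricted to $E$.

In place of (1.2) we use the following rule. Start with $V=\Lambda^+$. Let $\lambda$ be the centroid of $V$, and follow (3.1) from $t=1$ while $e_\lambda(x)>\mu/2$. If this inequality fails at a point $x$, take a corresponding unit eigenvector $v\in E$, set

$$
V:=V\cap\{\lambda':v^T\nabla^2f_{\lambda'}(x)v\ge\mu/2\}, \tag{3.2}
$$

and return to $t=1$ with the new centroid.

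**Theorem 3.1.** *Let $f$ be $C^2$ and let $(B_1)$–$(B_3)$ hold. For every $x^{(0)}\in\Omega_0$ and $u^{(0)}>0$, the weight changes at most $3(p-1)\log(4M/\mu)$ times. The last path is a $C^1$ curve parametrized by $t\in(0,1]$. As $t\to0$, $x(t)$ converges to a locally efficient KKT point of MOP.*

*Proof.* Put $c_i=-u_i^{(0)}g_i(x^{(0)})>0$. The third block gives $u_i=-tc_i/g_i(x)$. For $x\in\Omega_0$, (3.1) thus says that $x$ is stationary along $E$ for

$$
(1-t)f_\lambda(x)-t(1-t)\sum_ic_i\log(-g_i(x))+\tfrac t2\|x-x^{(0)}\|^2 .
$$

While $e_\lambda(x)\ge\mu/2$, the Hessian of this function on $E$ is at least $\min\{\mu/2,1\}$. By the implicit function theorem, the path is locally a $C^1$ function of $t$.

For $t<1$, multiply the first block by $x-x^{(0)}\in E$ and use $\nabla g_i(x)^T(x-x^{(0)})\ge g_i(x)-g_i(x^{(0)})$. This gives

$$
\sum_iu_i|g_i(x^{(0)})|\le D\max_\Omega\|\nabla f_\lambda\|+\sum_ic_i .
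$$

So $u$ is bounded, hence so is $z$, and each $-g_i(x)$ is at least a positive multiple of $t$. For $t$ bounded away from $0$, the point $x(t)$ therefore stays in a compact subset of $\Omega_0$ and has bounded derivative. The path continues until the rule stops it or $t\to0$.

By Lemma 2.6, each cut (3.2) keeps $\Lambda_\theta$ for $\theta=\mu/(4M)$. The linear form in (3.2) is at most $\mu/2$ at the centroid and at least $\mu$ at $\lambda^*$. So the centroid is not interior to the new set, and Lemma 2.3 bounds the number of cuts.

On the last path, every limit point $x^*$ is a KKT point of $f_\lambda$ with $e_\lambda(x^*)\ge\mu/2$. Thus $f_\lambda$ is strictly convex near $x^*$ in $\Omega$. It follows that $x^*$ is a strict local minimizer and an isolated KKT point of $f_\lambda$. The limit set is connected, so it equals $\{x^*\}$. A strict local minimizer of $f_\lambda$ is locally efficient. $\square$

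The next theorem isolates the general principle. If a fraction $v$ of the weights is good, random trials need about $1/v$ runs, whereas moving weights need about $\log(1/v)$.

**Theorem 3.2.** *Let $\Omega$ be any feasible set and $\mathcal F$ a convex set of differentiable functions. Suppose a deterministic method finds an $\varepsilon$-KKT point on $\Omega$ of each $\varphi\in\mathcal F$ within $T$ evaluations. Then there is a method that finds an $\varepsilon$-KKT pair within $(T+1)(1+3\log(1/v))$ evaluations for every $f$ with $v=\operatorname{vol}\{\lambda:f_\lambda\in\mathcal F\}>0$.*

*Proof.* Let $V$ be the set of $\lambda\in\Lambda^+$ such that some $\varphi\in\mathcal F$ has the same values and gradients as $f_\lambda$ at all points evaluated so far. This set is convex, shrinks with time, and has volume at least $v$.

Run the given method on $f_\lambda$, where $\lambda$ is the centroid of $V$, and evaluate at its output. Abandon the run as soon as $\lambda$ leaves $V$. As long as $\lambda\in V$, the run coincides with a run on some $\varphi\in\mathcal F$. So it uses at most $T+1$ evaluations, and it succeeds unless it is abandoned. By Lemma 2.3, at most $3\log(1/v)$ runs are abandoned. $\square$

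This argument ignores the cost of computing $V$. In the next two theorems the cuts are explicit.

**Theorem 3.3.** *Assume $(B_1)$ and $(B_2)$, and let some $f_{\lambda^*}$ be convex on $\Omega$. Let $G\ge MD$ bound all $\|\nabla f_i\|$ on $\Omega$, and let $0<\varepsilon\le MD$. An $\varepsilon$-KKT pair can be computed with $O(n^2p^2\log^2(pG/\varepsilon))$ evaluations and projections. The number of arithmetic operations and square roots is polynomial in $n$, $p$ and $\log(G/\varepsilon)$.*

*Proof.* Fix $\lambda\in\Lambda^+$ and put $\eta=\varepsilon^2/(32MG)\le D$. Run ellipsoid steps from the ball of radius $2D$ about $x^{(0)}$. At a center $c$, let $x=P(c)$.

- If $\|c-x\|>\eta$, keep the half where $(c-x)^T(\cdot-c)\le0$. This half-space contains the $\eta$-neighborhood of $\Omega$.
- Otherwise evaluate at $x$ and keep the half where $\nabla f_\lambda(x)^T(\cdot-c)\le0$. If this gradient vanishes, we are done.

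After $O(n^2\log(D/\eta))$ steps, the ellipsoid has smaller volume than a ball of radius $\eta$. For each $x'\in\Omega$, some point within $\eta$ of $x'$ has then been discarded by a cut of the second kind. The point $x$ evaluated at that cut satisfies

$$
\nabla f_\lambda(x)^T(x'-x)\ge-2\eta G=-\varepsilon^2/(16M). \tag{3.3}
$$

Let $\bar x$ be the evaluated point with least $f_\lambda$, and let $\hat x=\bar x^+$. If $\|\hat x-\bar x\|\le\varepsilon/(2M)$, then $(\hat x,\lambda)$ is an $\varepsilon$-KKT pair by Lemma 2.7. Otherwise $f_\lambda(\hat x)<f_\lambda(\bar x)-\varepsilon^2/(8M)$. Taking $x'=\hat x$ in (3.3), we find an evaluated $x$ with

$$\lambda^Tb(\hat x,x)<-\varepsilon^2/(16M).$$

Now let $\theta=\varepsilon^2/(8M^2D^2)$. Every $\lambda'\in\Lambda_\theta$ satisfies $\lambda'^Tb(\hat x,x)\ge-\theta MD^2/2=-\varepsilon^2/(16M)$. So we have separated $\lambda$ from $\Lambda_\theta$.

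Run a second ellipsoid method in $(\lambda_1,\dots,\lambda_{p-1})$, starting from the unit ball. Use this separation at centers in $\Lambda^+$, and a violated facet at other centers. The set $\Lambda_\theta$ has Lebesgue measure $\theta^{p-1}/(p-1)!$ and is never cut. Hence the process succeeds within $O(p^2\log(p/\theta))$ steps. $\square$

For a bound free of $n$, we use Nesterov's method with feasible iterates (compare [14, 20]). Put

$$\tau=\sqrt{\mu/(4L)},\qquad T=\lceil(2/\tau)\log(4MD/\varepsilon)\rceil .$$

A *round* with weight $\lambda$ from $\bar x\in\Omega$ sets $x_0=v_0=\bar x^+$. For $0\le k<T$ it computes

$$
\begin{aligned}
y_k&=\frac{x_k+\tau v_k}{1+\tau},&\bar v_k&=(1-\tau)v_k+\tau y_k,\\
v_{k+1}&=P\Big(\bar v_k-\frac{2\tau}{\mu}\nabla f_\lambda(y_k)\Big),\qquad&x_{k+1}&=(1-\tau)x_k+\tau v_{k+1}.
\end{aligned} \tag{3.4}
$$

Its output is $\hat x=x_T^+$. The round *passes* if (2.2) holds for all pairs among the $2T+3$ points $\bar x,x_k,y_k,\hat x$.

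**Theorem 3.4.** *Assume $(B_1)$–$(B_3)$ and $0<\varepsilon\le MD$. If a round passes, then $(\hat x,\lambda)$ is an $\varepsilon$-KKT pair and $f_\lambda(\hat x)\le f_\lambda(\bar x)$. Consequently, a deterministic method finds an $\varepsilon$-KKT pair with at most*

$$
\Big(1+3(p-1)\log\frac{4M}{\mu}\Big)\Big(5+8\sqrt{\frac L\mu}\,\log\frac{4MD}{\varepsilon}\Big)
$$

*evaluations.*

*Proof.* Write $\varphi=f_\lambda$, let $x'$ be $\hat x$ or $\bar x$, and put

$$\mathcal E_k=\varphi(x_k)-\varphi(x')+\tfrac\mu4\|v_k-x'\|^2 .$$

Let $l$ be the linearization of $\varphi$ at $y_k$. We have $x_{k+1}-y_k=\tau(v_{k+1}-\bar v_k)$ and $L\tau^2=\mu/4$. So (2.2) gives

$$
\varphi(x_{k+1})\le(1-\tau)l(x_k)+\tau l(v_{k+1})+\tfrac\mu4\|v_{k+1}-\bar v_k\|^2 .
$$

The point $v_{k+1}$ minimizes $\tau l(\cdot)+\frac\mu4\|\cdot-\bar v_k\|^2$ over $\Omega$. Therefore

$$
\begin{aligned}
\varphi(x_{k+1})+\tfrac\mu4\|v_{k+1}-x'\|^2&\le(1-\tau)l(x_k)+\tau l(x')+\tfrac\mu4\|x'-\bar v_k\|^2\\
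&\le(1-\tau)\big(l(x_k)+\tfrac\mu4\|x'-v_k\|^2\big)+\tau\big(l(x')+\tfrac\mu4\|x'-y_k\|^2\big).
\end{aligned}
$$

By (2.2), $l(x_k)\le\varphi(x_k)$, and the last bracket is at most $\varphi(x')$. Hence $\mathcal E_{k+1}\le(1-\tau)\mathcal E_k$.

For $x'=\bar x$, Lemma 2.7 gives $\mathcal E_0\le0$, so $\varphi(\hat x)\le\varphi(x_T)\le\varphi(\bar x)$. For $x'=\hat x$, it gives $\mathcal E_0\le2MD^2$ and

$$\tfrac M2\|\hat x-x_T\|^2\le\mathcal E_T\le2MD^2e^{-\tau T}.$$

Thus $2M\|\hat x-x_T\|\le\varepsilon$, and $(\hat x,\lambda)$ is an $\varepsilon$-KKT pair.

Finally, run each round at the centroid of $V$, starting with $V=\Lambda^+$. If it does not pass, intersect $V$ with a violated inequality (2.2). That inequality is linear in the weight and holds on $\Lambda_{\mu/(4M)}$. Lemma 2.3 bounds the number of rounds. $\square$

The proximal scheme of [21] extends this to problems in which no weighted sum is convex. The cost then depends on the negative curvature of the best weighted sum.

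**Corollary 3.5.** *Assume $(B_1)$, $(B_2)$, and $(B_3)$ with $\mu$ replaced by $-\rho$, where $0<\rho\le L\le M$. Let each $f_i$ vary by at most $\Delta$ on $\Omega$, and let $0<\varepsilon\le MD$. An $\varepsilon$-KKT pair can be found with*

$$O\Big(p\log\frac{2M}\rho\,\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\sqrt{\frac L\rho}\,\log\frac{2MD}{\varepsilon}\Big)$$

*evaluations.*

*Proof.* The objectives $f_i+\rho\|\cdot-\bar x\|^2$ satisfy $(B_2)$ and $(B_3)$ with $(\mu,L,M)$ replaced by $(\rho,3L,3M)$, and with the same $\lambda^*$ for all $\bar x$. Run a round on them from $\bar x$ with accuracy $\varepsilon/2$. If it does not pass, cut $V$ as before.

If it passes and $\|\hat x-\bar x\|\le\varepsilon/(4\rho)$, then $(\hat x,\lambda)$ is an $\varepsilon$-KKT pair for $f$. Otherwise $f_\lambda(\hat x)\le f_\lambda(\bar x)-\varepsilon^2/(16\rho)$, and we repeat from $\hat x$. Each weight is thus used for at most $1+16\rho\Delta/\varepsilon^2$ rounds. $\square$

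We turn to lower bounds. Dividing $f$ and $\varepsilon$ by $\mu$ normalizes $\mu=1$. Replacing $f(x)$ by $c^2f(x/c)$ and $\Omega$ by $c\Omega$ multiplies both $D$ and $\varepsilon$ by $c$. So only $L/\mu$, $M/\mu$ and $\mu D/\varepsilon$ matter.

Let $\Theta=0$ on $(-\infty,1]$, $\Theta=1$ on $[2,\infty)$, and $\Theta(1+r)=3r^2-2r^3$ for $0\le r\le1$. Let $\Phi=2+\arctan$. From now on, $0\le T<N$ are integers to be chosen, and $0<\delta\le1/2$. For $\sigma\in R^N$, with the convention $\sigma_0=1$, define

$$
C(\sigma)=\frac L{16}\sum_{j=0}^{T-1}(\sigma_j-\sigma_{j+1}-2\delta)_+^2,\qquad
\Psi(\sigma)=-\frac{\delta^2}{28}\sum_{j=T}^{N-1}\Theta\Big(\frac{\sigma_j}\delta\Big)\Phi\Big(\frac{\sigma_{j+1}}\delta\Big).
$$

Both have Lipschitz gradients, and Hessian bounds below hold almost everywhere. We have $0\le\Theta'\le3/2$, $|\Theta''|\le6$, $0<\Phi<4$, $0<\Phi'\le1$ and $|\Phi''|\le1$. It follows that

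$$
0\preceq\nabla^2C\preceq\tfrac L2I,\qquad\|\nabla^2\Psi\|\le1,\qquad-\tfrac\delta4\le\partial_j\Psi\le0,\qquad-\tfrac{N\delta^2}7\le\Psi\le0. \tag{3.5}
$$

**Lemma 3.6.** *Suppose that either $T=0$, or $L\ge144$ and $q^T(1-q)\ge2\delta$, where $q=1-6/\sqrt L$. Let $a\ge1000$. If all partial derivatives of $\frac32\|\sigma\|^2+C(\sigma)+a\Psi(\sigma)$ at $\sigma$ are at least $-\delta$, then $\sigma_N\ge2\delta$.*

*Proof.* We first show that $\sigma_T\ge2\delta$. This is clear for $T=0$. Otherwise put $J_j=\frac L8(\sigma_j-\sigma_{j+1}-2\delta)_+$ for $j<T$, and $J_T=0$. Since $\partial_j\Psi\le0$,

$$3\sigma_j+J_j-J_{j-1}\ge-\delta\qquad(1\le j\le T).$$

Put $\bar J_j=\frac L8(q^j-q^{j+1}-2\delta)\ge0$ for $j\le T$. Then

$$3q^j+\bar J_j-\bar J_{j-1}=3q^j-\tfrac92q^{j-1}<-\delta\qquad(1\le j\le T).$$

Suppose $q^j-\sigma_j$ has a positive maximum over $0\le j\le T$. At a maximizing index we have $j\ge1$, $\bar J_j\ge J_j$ and $\bar J_{j-1}\le J_{j-1}$. This contradicts the two displays. Hence $\sigma_T\ge q^T\ge2\delta$.

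Now suppose $j>T$ is the first index with $\sigma_j<2\delta$. The $j$th partial derivative is at most $3\sigma_j-a\delta\,\Phi'(\sigma_j/\delta)/28$. If $\sigma_j\le-2\delta$, this is below $-\delta$. Otherwise it is at most $6\delta-a\delta/140<-\delta$. Both cases are contradictions. $\square$

We hide finitely many such *chains* $\sigma^c$ at distinct coordinates of a vector $w$. The hard problems have variables $x=(y,w)$ with $\|w\|\le R$, and

$$
f_\lambda(y,w)=F_\lambda(y)+\tfrac32\|w\|^2+\sum_c\zeta_c(y)\big[C(\sigma^c)+a_c(\lambda)\Psi(\sigma^c)\big]. \tag{3.6}
$$

Here $F_\lambda$ and $a_c$ are affine in $\lambda$, and the $f_i$ are obtained at the vertices of $\Lambda^+$. The functions $a_c$ and $\zeta_c$ may be random, but $\zeta_c$ vanishes outside a nonrandom closed set $Q_c$. The positions of the chain entries are uniformly random and independent of everything else.

An evaluation *visits* $c$ if $y\in Q_c$. If $c$ has had $k$ earlier visits, the *truncated oracle* answers as if the terms with index $j>k$ were absent from $C(\sigma^c)$ and $\Psi(\sigma^c)$.

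**Lemma 3.7.** *Let a method make at most $N$ evaluations with the truncated oracle. If $w$ has enough coordinates, then with probability at least $9/10$ all answers are correct and every evaluated point has $|\sigma_N^c|<\delta$ for all $c$.*

*Proof.* Call the entry $(c,j)$ concealed while $c$ has had fewer than $j$ visits. The answers already given do not involve concealed entries. So the position of each entry may be drawn at the moment it ceases to be concealed. Given the past, each concealed entry is uniform among the unused coordinates.

A feasible $w$ has at most $R^2/\delta^2$ coordinates of modulus at least $\delta$. In large dimension, a union bound shows that with probability at least $9/10$, no evaluation has such a coordinate at an entry concealed just before it. In that event all omitted terms vanish near the evaluated points. Finally, $(c,N)$ is concealed before each of the first $N$ evaluations. $\square$

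**Theorem 3.8.** *There are absolute constants $c_0,M_0>0$ with the following property. Suppose*

$$144\mu\le L\le M,\qquad M/\mu\ge\max\{p^2,M_0\},\qquad \mu D/\varepsilon\ge(M/\mu)^{16}.$$

*For all sufficiently large $n$, every method that finds $\varepsilon$-KKT pairs under $(B_1)$–$(B_3)$ needs, in the worst case, at least $c_0$ times (1.3) evaluations.*

*Proof.* We encode $\lambda^*$ in a secret word, each letter of which is revealed only at the end of a convex chain.

*Parameters.* Put $X=\mu D/\varepsilon$, and normalize $\mu=1$ and $D=M^8$. Then $\delta:=\varepsilon\le X^{-1/2}\le M^{-8}$. Let $T$ be the largest integer with $q^T(1-q)\ge2\delta$. Since $6/\sqrt L\le\log(1/q)\le12/\sqrt L$,

$$\tfrac1{96}\sqrt L\log X\le T\le\sqrt L\log(1/\delta).$$

Set

$$d=p-1,\qquad K=d\Big\lfloor\frac{\log M}{4\log8000}\Big\rfloor,\qquad N=(K+1)T,\qquad S=M^7 .$$

For large $M_0$ we have $d\le K\le M^{3/4}$ and $N\delta\le M^2\delta\log(1/\delta)\le M^{-2}$. It suffices to show that $KT/4$ evaluations are necessary. Take

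$$\Omega=[0,S]^d\times\{\|w\|\le M\},$$

which satisfies $(B_1)$. Write $\tilde\lambda=(\lambda_1,\dots,\lambda_d)$.

*Construction.* For $1\le k\le K$, write $k=(j-1)d+i(k)$ with $1\le i(k)\le d$, and put $\ell_k=8000^{-j}/p\ge M^{-3/4}$.

To each word $\alpha\in\{\pm1\}^k$ with $0\le k\le K$ we attach a center $\xi^\alpha\in[0,1/p]^d$. All coordinates of $\xi^\emptyset$ equal $1/(2p)$, and the $k$th letter adds $\alpha_k\ell_k$ to coordinate $i(k)$. For a word $\alpha$ of length $k\ge1$, put

$$r_\alpha(\xi)=\big(\xi_{i(k)}-\xi^\alpha_{i(k)}\big)/\ell_k .$$

With $\gamma$ running over the nonempty prefixes of $\alpha$, including $\alpha$ itself, define

$$
\zeta_\alpha(y)=\prod_\gamma\big(1-\Theta(3|r_\gamma(y/S)|)\big),\qquad Q_\alpha=\{y:|r_\gamma(y/S)|\le2/3\text{ for all }\gamma\}.
$$

For two siblings, that is, words differing only in the last letter, the functions $r$ differ by $2$. Their sets $Q$ are therefore disjoint, and each $y$ lies in at most $K+1$ of the $Q_\alpha$.

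Choose a secret word $\omega\in\{\pm1\}^K$ uniformly, and define $\lambda^*\in\Lambda^+$ by $\tilde\lambda^*=\xi^\omega$. For $\alpha\ne\omega$, let $\gamma(\alpha)$ be the shortest prefix of $\omega$ that is not a prefix of $\alpha$. Put

$$a_\alpha(\lambda)=4000\,r_{\gamma(\alpha)}(\tilde\lambda)\quad(\alpha\neq\omega),\qquad a_\omega=0 .$$

Then $|a_\alpha(\lambda^*)|\le4000\sum_{j\ge1}8000^{-j}\le1$, and $|a_\alpha|\le4000M^{3/4}\le M/4$ on $\Lambda^+$.

In (3.6) take $F_\lambda(y)=\frac32\|y\|^2-3S\tilde\lambda^Ty$. Give each word $\alpha$ two chains, both with cutoff $\zeta_\alpha$ and set $Q_\alpha$, and with coefficients $a_\alpha$ and $-a_\alpha$.

*The assumptions hold.* At most $2(K+1)\le M$ chains contribute near any point. On $\Omega$, each bracket in (3.6) has modulus at most $M^3$ and gradient norm at most $M^2$. The product rule gives $\|\nabla\zeta_\alpha\|\le M^2/S$ and $\|\nabla^2\zeta_\alpha\|\le M^4/S^2$.

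Hence the sum in (3.6) has $y$-gradient of norm at most $M^6/S\le1$. The $yy$ and mixed blocks of its Hessian together have norm at most $M^8/S^2+2M^5/S\le1$. Its $ww$ block is block diagonal, because the chains use distinct coordinates. By (3.5),

$$I\preceq\nabla^2f_{\lambda^*}\preceq(5+\tfrac L2)I\preceq LI,\qquad\|\nabla^2f_i\|\le4+\tfrac L2+\tfrac M4\le M .$$

So $(B_2)$ and $(B_3)$ hold.

*Location of the solutions.* Let $(y,w,\lambda)$ be an $\varepsilon$-KKT pair with $|\sigma^c_N|<\delta$ for all $c$. We claim that $y\in Q_\omega$.

Apply (2.1) with $x'=(S\tilde\lambda,w)$. This gives $3\|y-S\tilde\lambda\|\le1+\delta$, so

$$\|y/S-\tilde\lambda\|\le\ell_K/12 . \tag{3.7}$$

By convexity, $\nabla C(\sigma)^T\sigma\ge-C(0)\ge-M$. Also $\|a_\alpha\nabla\Psi\|\le M\delta\sqrt N\le1$. Hence

$$\nabla_wf_\lambda^Tw\ge3\|w\|^2-M(M+\|w\|).$$

By (2.1) with $x'=(y,0)$, this excludes $\|w\|=M$. Therefore $\|\nabla_wf_\lambda\|\le\delta$.

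Let $\alpha$ be the longest word all of whose nonempty prefixes $\gamma$ satisfy $|r_\gamma(y/S)|\le1/3$. Then $\zeta_\alpha(y)=1$. Suppose $\alpha\ne\omega$. Either $\gamma(\alpha)$ extends $\alpha$ by one letter, or its sibling is a prefix of $\alpha$. In both cases $|r_{\gamma(\alpha)}(y/S)|>1/3$. By (3.7), $|a_\alpha(\lambda)|\ge1000$. Lemma 3.6 then gives $\sigma_N\ge2\delta$ for one of the two chains of $\alpha$, a contradiction. So $\alpha=\omega$, and the claim follows.

*Counting evaluations.* Suppose a method uses fewer than $KT/4$ evaluations. Run it with the truncated oracle, and append $T$ evaluations at its output. The total is at most $N$. Let $\omega|k$ be the prefix of length $k$. Let $t_k$ be the time of the $T$th evaluation with $y\in Q_{\omega|k}$, or $\infty$ if there is none. Then $T=t_0\le t_1\le\dots\le t_K$.

Through time $t_k$, the run depends on $\omega$ only through $\omega|k$. Indeed, if $\omega|k$ is a prefix of $\alpha$, the chains of $\alpha$ have had at most $T-1$ earlier visits at each evaluation. So their terms $\Psi$ are omitted. For every other $\alpha$, the word $\gamma(\alpha)$ is a prefix of $\omega|k$.

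Fix the positions of the chains and the random choices of the method. Given $\omega|k$ with $t_k<\infty$, one of its two one-letter extensions has a set $Q$ containing at most $T/2$ of the first $t_k$ evaluations. Designate one such extension as *light*. If $t_k=\infty$, designate either. If $\omega|(k+1)$ is light, then $t_{k+1}\ge t_k+T/2$.

Given $\omega|k$, the next prefix is light with probability exactly $1/2$. The number of light prefixes is thus binomial with parameters $K$ and $1/2$. With probability at least $1/2$, therefore, $t_K\ge T+KT/4$. But an output with $y\in Q_\omega$ would force $t_K<T+KT/4$.

By Lemma 3.7 and the claim, the method succeeds with probability at most $1/2+1/10<2/3$ on our random problem. The same then holds for some fixed problem. $\square$

**Theorem 3.9.** *Let $3\mu\le L\le M$. Suppose a method returns a weight from a list $W$ chosen, possibly at random, before the first evaluation, with $1\le|W|\le(M/(8000p\mu))^{p-1}$. For all sufficiently large $n$, it needs in the worst case at least*

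$$\Big\lfloor\frac{\mu^4D^2}{4pM^2\varepsilon^2}\Big\rfloor$$

*evaluations to find an $\varepsilon$-KKT pair under $(B_1)$–$(B_3)$.*

*Proof.* Normalize $\mu=1$ and $D=2$. Put $\delta=\varepsilon$, $T=0$ and $N=\lfloor1/(pM^2\delta^2)\rfloor$. We may assume $N\ge1$. Let $\Omega$ be the unit ball, and choose $\tilde\lambda^*$ uniformly in $[0,1/p]^{p-1}$. Put

$$
f_\lambda(w)=\tfrac32\|w\|^2+\frac M2\sum_{i<p}(\lambda_i-\lambda_i^*)\big[\Psi(\sigma^{i,+})-\Psi(\sigma^{i,-})\big].
$$

By (3.5), $(B_2)$ and $(B_3)$ hold, and the second term has gradient of norm at most $1$. So (2.1) forces $\|w\|<1$ at an $\varepsilon$-KKT pair.

With probability at least $1-|W|(4000p/M)^{p-1}\ge1/2$, every $\lambda\in W$ has $|\lambda_i-\lambda_i^*|\ge2000/M$ for some $i<p$. By Lemma 3.6, success then requires $\sigma_N^c\ge2\delta$ for some $c$. Append one evaluation at the output and apply Lemma 3.7. A method with fewer than $N$ evaluations succeeds with probability at most $1/2+1/10$. $\square$

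When $M/\mu\ge8000p$, the case $|W|=1$ covers every method that returns the initial weight, as the homotopies of [1, 3] do.

## 4. Algorithm and Examples

*Algorithm 4.1.* Moving weight method for MOP.

*Step 1.* Choose $\bar x\in\Omega$ and $0<\varepsilon\le MD$. Set $V:=\Lambda^+$.

*Step 2.* Let $\lambda$ be the centroid of $V$. Carry out one round (3.4) from $\bar x$.

*Step 3.* If the round passes, stop and return $(\hat x,\lambda)$.

*Step 4.* Intersect $V$ with one violated inequality (2.2), and go to Step 2.

Under $(B_1)$–$(B_3)$ this algorithm attains the bound of Theorem 3.4. Its number of evaluations is optimal up to an absolute factor in the range of Theorem 3.8.

Exact centroids can be avoided by multiplicative updates in the manner of [13], starting from uniform weights. A violated inequality gives a vector $a=\pm2b(x',x)/(M\|x'-x\|^2)\in[-1,1]^p$ with $a^T(\lambda^*-\lambda)\ge\gamma:=\mu/(2M)$. Replace $\lambda_i$ by $\lambda_ie^{\gamma a_i}$ and normalize. By Hoeffding's lemma, $\sum_i\lambda_i^*\log(\lambda_i^*/\lambda_i)$ falls by at least $\gamma^2/2$. So at most $8(M/\mu)^2\log p$ rounds fail. This also shows that Theorem 3.8 needs some restriction on $p$.

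The two examples below are analytical. In both, $p=2$, $\Omega=[0,1]\times\{\|w\|\le1\}$, $n$ is large, and $\delta=\varepsilon$ is small. There is one hidden chain $\sigma$, with $T=0$, and every evaluation visits it.

*Example 4.2* (common descent is slow). Let $N=\lfloor10^{-6}\delta^{-2}\rfloor$ and

$$
f_1=\tfrac32\big((y-1)^2+\|w\|^2\big)+4000\,\Psi(\sigma),\qquad f_2=\tfrac32\big(y^2+\|w\|^2\big).
$$

Here $\mu=L=3$ and $M=4003$, so Algorithm 4.1 uses $O(\log(1/\varepsilon))$ evaluations.

Consider an $\varepsilon$-KKT pair with $f(y,w)\leqq f(1,0)$. Then $\frac32(1-y)^2\le4000N\delta^2/7$, so $y\ge1/2$. Since $4000\|\nabla\Psi\|\le1$, (2.1) gives $\|w\|<1$. It also gives $3|y-\lambda_1|\le\delta$, so $\lambda_1\ge1/4$. By Lemma 3.6, $\sigma_N\ge2\delta$.

By Lemma 3.7, a method that starts at $(1,0)$ and worsens neither objective needs order $\varepsilon^{-2}$ evaluations.

*Example 4.3* (Theorem 3.2 needs a convex class). Let $\mathcal F$ consist of the functions $\varphi$ with $1010$-Lipschitz gradient for which some $x^*\in\Omega$ satisfies

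$$\nabla\varphi(x^*)=0,\qquad\nabla\varphi(x)^T(x-x^*)\ge\|x-x^*\|^2\quad(x\in\Omega).$$

Projected gradient descent with step $1010^{-2}$ solves this class in $O(\log(1/\varepsilon))$ evaluations.

Put $N=\lfloor(4000\delta)^{-2/3}\rfloor$ and $\ell=1/(8N)$, so that $\delta\sqrt N\le\ell/500$. Choose $y^*$ uniformly among the points $(j-\frac12)/N$, $1\le j\le N$. Let

$$
f_\lambda=\tfrac32\big(y^2+\|w\|^2\big)-3\lambda_1y+1000\,\Theta\big(|y-y^*|/\ell\big)\Psi(\sigma).
$$

By (3.5), the last term has gradient of norm at most $\ell$ and Hessian of norm at most $1007$. It vanishes for $|y-y^*|\le\ell$. Hence $f_\lambda\in\mathcal F$, with $x^*=(\lambda_1,0)$, whenever $|\lambda_1-y^*|\le\ell/2$. Thus $v\ge\ell$, and the conclusion of Theorem 3.2 would give $O(\log^2(1/\varepsilon))$ evaluations.

However, an $\varepsilon$-KKT pair has $\|w\|<1$, so Lemma 3.6 gives $\sigma_N\ge2\delta$ or $|y-y^*|\le2\ell$. The $N$ possible intervals $|y-y^*|\le2\ell$ are disjoint, and the answers do not depend on $y^*$ until the right one is hit. By Lemma 3.7, at most $N/2$ evaluations, including one at the output, succeed with probability at most $1/2+1/10$. So order $\varepsilon^{-2/3}$ evaluations are necessary.
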